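# Sponsored data with ISP competition: missing equilibria, aperiodic prices, and chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vyavahare, Manjunath and Nair introduced a model in which two Internet service providers (ISPs) take turns pricing data sponsorship for two content providers (CPs). For large CP revenue rates, they proved that a symmetric equilibrium exists when the ratio of the rates is small or close to one. We show that the range in between cannot be filled in. For two substitutable CPs with large, unequal rates, we find all pure equilibria in closed form. If users buy some unsponsored data and are sufficiently sticky, there is an interval of ratios with no pure equilibrium, however large the rates. In this interval the best response dynamics have cycles of unbounded length.

We then ask how irregular the dynamics can be. With two identical CPs and suitably chosen parameters, they never become periodic. They cannot be chaotic if there are two CPs, or any number of substitutable CPs. This is sharp: we construct an open set of markets with three non-substitutable CPs in which they are chaotic.

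## I. Introduction

Under data sponsorship, a CP pays an ISP to carry its traffic at no charge to users. Whether competition between ISPs restrains the price of this service matters to regulators, and the usual way to answer is to study equilibria. Such an answer is useful to the extent that an equilibrium exists and the market reaches it.

In the model of Vyavahare, Manjunath and Nair [1], both points were left open. Their Theorems 3 and 4 exhibit symmetric equilibria in two limiting regimes. Elsewhere they simulate alternating best responses, and report either quick convergence to a symmetric outcome or persistent oscillation. In this paper we determine how far those two theorems extend, and how complicated the oscillation can be.

### A. Previous work

The model of [1], which also has a journal version [2], adds ISP competition to the single-ISP analysis of [3]. Our comparisons and theorem numbers refer to [1]. Bayat et al. [4] treat several ISPs and CPs under a different demand model and equilibrium notion. We know of no earlier non-existence theorem for the model of [1], and no rigorous description of its oscillations.

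Irregular dynamics are known in other games, including Cournot duopoly [5], [6] and fictitious play [7]. Our price cycles resemble the Edgeworth cycles of [8], although the mechanism is different.

We borrow two ideas from the theory of piecewise contractions. Contractions with two branches realize every irrational rotation number [9], [10], and piecewise contractions have few itineraries (see [11] for injective maps). We prove the versions we need, but claim no novelty for them. Our contribution is to identify the maps that sponsorship pricing generates.

### B. Preview

Sections II and III give the model and the best response of an ISP. Section IV treats two substitutable CPs, the setting of [1].

- For large, unequal revenue rates, we list all equilibria and find the long-run behavior of the dynamics (Theorem 1). This gives the best constants for the equilibrium assertions in Theorems 3 and 4 of [1].
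- Under an explicit condition, an interval of revenue ratios has no equilibrium at any large scale (Theorem 2). The main numerical example of [1] meets this condition. It also has asymmetric equilibria.
- In one explicit family of markets, the long-run fraction of moves with a single sponsor can be any irrational number in $(0,1/2)$ (Theorem 3).

Section V shows that chaos requires at least three CPs that are not all substitutable (Theorem 4), and that three suffice (Theorem 5). Section VI discusses the scope of the results. Proofs are in the appendices.

## II. Model and preliminaries

We use the model of [1], written for a set $\mathcal N=\{1,\dots,K\}$ of CPs. In [1], $K=2$.

### A. User behavior

A user can consume at most $c$ bytes, and pays $p>0$ per unsponsored byte. If the CPs in $S$ sponsor on her ISP, her consumption $\theta^S$ solves

$$u^S=\max\Big\{\sum_i\psi_i(z_i)-p\sum_{i\notin S}z_i:\ z\ge0,\ \sum_i z_i\le c\Big\}.\tag{1}$$

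Each $\psi_i$ is continuously differentiable, strictly increasing and strictly concave. The CPs are *substitutable* if all the $\psi_i$ equal one function $\psi$. We assume $\theta_i^S>0$ for $i\in S$, which is automatic for substitutable CPs.

Users split according to the Hotelling model, with stickiness $t>u^{\mathcal N}-u^\emptyset$. An ISP with configuration $S$, facing a rival with configuration $S'$, has market share

$$x(S)=\frac12+\frac{u^S-u^{S'}}{2t}\in(0,1).$$

### B. CP behavior

CP $i$ earns $a_i>0$ per byte. It pays an ISP's price $q\ge0$ per byte if it sponsors there. As in Assumption 1 of [1], CPs revise their decisions on one ISP at a time.

A *state* is a pair $(S',q')$. If the rival is in this state, CP $i$ earns $w_i=(a_i-q'\mathbf 1_{i\in S'})\theta_i^{S'}$ per user of the rival. Its total profit is

$$x(S)(a_i-q\mathbf 1_{i\in S})\theta_i^S+(1-x(S))w_i.$$

For $i\in S$, let $\lambda=1-x(S\setminus i)/x(S)\in[0,1)$ and

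$$T_i(S)=a_i-\frac{(1-\lambda)a_i\theta_i^{S\setminus i}+\lambda w_i}{\theta_i^S}.\tag{2}$$

Comparing the profits of CP $i$ under $S$ and $S\setminus i$ gives the following form of [1, Lemma 9].

**Lemma 1.** *$S$ is a Nash equilibrium among the CPs at price $q$ if and only if $q\le T_i(S)$ for all $i\in S$ and $q\ge T_i(S\cup i)$ for all $i\notin S$.*

### C. ISP behavior

Call $S$ *inducible* if it is a Nash equilibrium at some price. An ISP that induces $S\ne\emptyset$ charges $q=\min_{i\in S}T_i(S)$ and earns

$$x(S)\Big(q\sum_{i\in S}\theta_i^S+p\sum_{i\notin S}\theta_i^S\Big).$$

The empty configuration is always inducible, and its price is immaterial. A *best response* maximizes revenue over the inducible configurations. A *system equilibrium* is a pair of states, each a best response to the other. All equilibria in this paper are pure.

In the *dynamics*, the ISPs alternate best responses, which we call *moves*. Ties go to the larger configuration and then to lower indices. The ISPs are identical, so the dynamics iterate a single map on states. An asymmetric equilibrium is a 2-cycle of this map, in which neither ISP changes its own action.

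## III. ISP's best response strategy

In this section and the next there are two substitutable CPs, with $a_1\ge a_2$. We write NN, SN, NS, SS for $\emptyset,\{1\},\{2\},\{1,2\}$. Let $\ell=\theta_2^{SN}$, $h=c-\ell$, $n=\theta_1^{NN}$, and

$$\delta=\frac{u^{SN}-u^{NN}}{2t},\quad \varepsilon=\frac{u^{SS}-u^{SN}}{2t},\quad d=\frac{n-\ell}{h-\ell},\quad V_i=a_i(h-\ell),\quad \pi=p\ell.$$

Then

$$0<\varepsilon\le\delta,\qquad \delta+\varepsilon<\tfrac12,\qquad 0\le d\le\tfrac12.\tag{3}$$

Moreover, $d>0$ if $\psi'(0)>p$, and $d=1/2$ if $\psi'(c/2)\ge p$.

The *rent* of CP $i$ in a state is $r_i=w_i-a_i\ell$. It equals $dV_i$ under NN and $(V_i-qc)/2$ under SS. If CP $i$ sponsors alone, its rent is $V_i-qh$ and the other CP's rent is $0$.

Let $x_0$, $x_1=x_0+\delta$ and $x_2=x_1+\varepsilon$ be the responding ISP's shares with zero, one and two sponsors. Its share is $1/2$ when it has as many sponsors as its rival. Substituting in (2) gives the next lemma.

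**Lemma 2.** *Against a state with rents $r_1,r_2$:*

1. *NN yields revenue $2pnx_0$.*
2. *If CP $i$ sponsors alone at price $T_i(\{i\})$, its new rent is $(x_0dV_i+\delta r_i)/x_1$, and the revenue is*
$$E_i=x_1(V_i+\pi)-x_0dV_i-\delta r_i.$$
3. *CP $i$ accepts SS if and only if its new rent is at least $\varepsilon r_i/x_2$. Hence SS yields $\min(G_1,G_2)$, where*
$$G_i=x_2\,c\,T_i(SS)=x_2V_i-2\varepsilon r_i.$$

Call a state *regular* if $0\le r_i\le V_i/2$ for both CPs. The state NN, from which the simulations in [1] start, is regular.

**Lemma 3.** *Best responses to regular states are regular. Both states of any system equilibrium are regular.*

We say that the revenue rates are *large* if

$$V_2>\max\{pc,\ 2\pi/\varepsilon\},\qquad V_1>\max\{V_2+\pi,\ \pi/(4\varepsilon^2)\}.\tag{4}$$

For each fixed $\rho=a_2/a_1\in(0,1)$, this holds for all sufficiently large $a_1$. It therefore covers the scaling regime of [1].

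**Lemma 4.** *Assume (4). Against a regular state, the best response is SN if $E_1>G_2$ and SS if $E_1<G_2$. If $E_1=G_2$, these two are the only best responses.*

## IV. Equilibria of best response dynamics

### A. Large revenue rates

Let $\eta=\pi/V_1$ and $\kappa_j=(2\delta)^{j+1}/(1-2\varepsilon)$. Define

$$\rho_{SN}=\frac{1-d+\eta}{1+2\varepsilon},\qquad \rho_{SS}=\frac{(1-2\varepsilon)(1-d+\eta)-\delta(1-2d)}{1-\delta},$$

$$\rho_j=\frac{2(1-d+\eta)-\kappa_j(1-2d)}{2+4\varepsilon-\kappa_j}\qquad(j\ge1).$$

**Theorem 1. [All equilibria and their stability]** *Consider two substitutable CPs satisfying (4).*

1. *Up to exchanging the ISPs, there are exactly three possible system equilibria:*
   - *SN on both ISPs at price $a_1(1-n/h)$, which exists if and only if $\rho\le\rho_{SN}$;*
   - *SS on both ISPs at price $a_2(1-2\ell/c)$, which exists if and only if $\rho\ge\rho_{SS}$;*
   - *SS on one ISP and SN on the other, which exists if and only if $\rho_1\le\rho\le\rho_{SS}$.*
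2. *If $\rho$ is not in the (possibly empty) interval $(\rho_{SN},\rho_{SS})$, the dynamics converge to a symmetric equilibrium from every regular state.*
3. *If $\rho_{SN}<\rho<\rho_{SS}$, then $\rho_j$ decreases strictly to $\rho_{SN}$. Let $m$ be the least $j\ge1$ with $\rho\ge\rho_j$. From every regular state, the dynamics enter the same cycle after finitely many moves. It consists of one SS move followed by $m$ SN moves.*

The cycle arises as follows. An ISP that signs both CPs lowers what CP 1 earns from its users. The rival can then charge CP 1 more than the symmetric SN price for being its only sponsor. Once both ISPs do this, the premium shrinks by a factor $2\delta$ per move, until signing both CPs is attractive again.

A superscript $\infty$ denotes the limit of a threshold as $a_1\to\infty$, obtained by setting $\eta=0$.

**Theorem 2. [The gap cannot be closed]** *Consider two substitutable CPs, and suppose that*

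$$(\delta-4\varepsilon^2)(1-d)>\delta(1-2d)(1+2\varepsilon).\tag{5}$$

*Then $I=(\rho_{SN}^\infty,\min\{\rho_1^\infty,\rho_{SS}^\infty\})$ is a nonempty subinterval of $(0,1)$. For each $\rho\in I$ and all sufficiently large $a_1$, no system equilibrium exists. Cycles of every sufficiently large length occur for suitable $\rho\in I$ and all sufficiently large $a_1$.*

*Condition (5) holds for every admissible $t$ if $\psi'(c/2)\ge p$, and for all sufficiently large $t$ if $\psi'(0)>p$.*

**Example.** Take the main instance of [1]: $\psi(\theta)=\log(1+\theta)$, $c=4$, $p=0.35$ and $t=3$. Then $\ell=5/7$, $n=13/7$, $d=4/9$, $\eta=7/(72a_1)$, and

$$\varepsilon=\tfrac16\big(\log\tfrac{49}{40}+\tfrac14\big),\qquad \delta=\tfrac16\big(\log\tfrac9{10}+\tfrac{21}{20}\big).$$

The thresholds are

$$\rho_{SN}\approx0.4827+0.869\eta,\qquad\rho_1\approx0.5025+0.915\eta,\qquad\rho_{SS}\approx0.5391+1.008\eta.$$

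For $a_1\ge6$ and $\rho\in\{0.5,0.53\}$, condition (4) holds. So **if $a_2=a_1/2$, there is no system equilibrium for any $a_1\ge6$**. If $a_2=0.53a_1$, the only equilibrium is asymmetric, and the dynamics reach it from NN. The symmetry of limits observed in [1] is therefore not a general property, even for these parameters.

### B. Aperiodic dynamics

Under (4), every oscillation from a regular state is eventually periodic. Without (4), this fails.

**Theorem 3. [Irrational frequencies]** *Let $\psi(\theta)=\theta+1-e^{-\theta}$, $c=30$ and $p=e^{-4}-e^{-26}$. Let $t>30p$ be sufficiently close to $30p$. For every irrational $\varphi\in(0,1/2)$ there is a common revenue rate $a_1=a_2$ such that:*

1. *No system equilibrium exists.*
2. *From every regular state, the fraction of moves with exactly one sponsor tends to $\varphi$. In particular, the sequence of configurations is not eventually periodic.*

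## V. Non-substitutable CPs and chaos

Fix $Q>0$. Let $N_k$ be the number of different sequences of configurations that can appear in the first $k$ moves, over all initial states with price at most $Q$. We call the dynamics *chaotic* if $\limsup_k k^{-1}\log N_k>0$ for some $Q$.

**Theorem 4. [No chaos]** *If $K=2$, or if the CPs are substitutable, then $\log N_k=o(k)$ for every $Q$.*

By (2), a change in the rival's price passes through a common sponsor $i$ with the factor $\lambda\theta_i^{S'}/\theta_i^S$. Under the hypotheses of Theorem 4, the consumption ratios cancel around every cycle of configurations. With three different CPs, one CP can set the price on the way out and another on the way back. The ratios then need not cancel.

**Theorem 5. [Chaos with three CPs]** *There are a market with three CPs, a compact price interval $J$ of positive length, and constants $C,\chi>0$ with the following properties.*

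1. *From the empty configuration, the first move is $(\{1,2,3\},q)$ with $q\in J$. From every state of this form, the dynamics use only $\{1,2,3\}$ and $\{1,2\}$, and every later price for $\{1,2,3\}$ lies in $J$.*
2. *If two initial prices $q,q'\in J$ produce the same first $k$ configurations, then $|q-q'|\le Ce^{-\chi k}$.*

*Consequently the dynamics are chaotic, and only countably many prices in $J$ produce an eventually periodic sequence. These conclusions persist under small changes of $p$, $t$ and the $a_i$, and under uniformly small changes of the $\psi_i$ within the model.*

## VI. Policy implications and discussion

The welfare result of [1] on competing ISPs (its Theorem 2) concerns symmetric equilibria. For large revenue rates, Theorem 1 shows that this is the right object outside one explicit interval of revenue ratios. Inside that interval no symmetric equilibrium exists, and an assessment must use the asymmetric equilibrium or the cycle. Also, irregular changes in the list of sponsors need not indicate shocks to demand. In this model they can arise with every parameter fixed.

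Our results concern pure strategies, myopic ISPs, and CPs that revise one contract at a time, all as in [1]. Theorems 3 and 5 are constructions. The first tunes the revenue rate exactly, and the second uses a small open set of parameters and a narrow price interval. We do not claim that either behavior is typical.

## Appendix A. Proofs of results in Section III

**Proof of (3).** Since $p>0$, we have $\ell<c/2$. Strict concavity then gives $\varepsilon>0$. The bundle $(c/2,n)$ is feasible under SN, so $2u^{SN}\ge u^{SS}+u^{NN}$, which says $\delta\ge\varepsilon$. The bound on $t$ gives $\delta+\varepsilon<1/2$.

If $\psi'(c/2)\ge p$, then $n=c/2$ and $d=1/2$. Otherwise $n<c/2$ and $\psi'(n)\le p$. In that case, either $\ell=0$, or $\psi'(\ell)=p+\psi'(h)>p$ and hence $\ell<n$. So $0\le d\le1/2$, and $d>0$ whenever $n>0$, that is, whenever $\psi'(0)>p$. ∎

**Proof of Lemma 3.** A non-sponsor has rent $0$ or $dV_i$. By Lemma 2, the new rent of a lone sponsor is a convex combination of $dV_i$ and $r_i$, with positive weight on $dV_i$. Under SS, the new rent is at least $\varepsilon r_i/x_2$, and at most $V_i/2$ because $q\ge0$. This proves the first claim.

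In an equilibrium, consider the two rents of CP $i$. If the smaller were negative, it would be at least $\lambda$ times the other for some $\lambda\in[0,1)$, which is impossible. If the larger exceeded $V_i/2$, it would belong to a lone sponsor. It would then be a proper convex combination of $dV_i\le V_i/2$ and the other rent, which is also impossible. ∎

**Proof of Lemma 4.** Regularity gives $G_i\ge x_1V_i$, so SS is inducible. By (4), it earns more than NN. Next,

$$G_i-E_i=\varepsilon V_i-x_1\pi+x_0dV_i+(\delta-2\varepsilon)r_i\ge\varepsilon V_i/2-\pi>0.$$

Also $G_1\ge x_1V_1>x_1(V_2+\pi)\ge E_2$. So SS earns more than NS, and it earns more than SN when $E_1<G_2$.

If $E_1\ge G_2$, then SS earns $G_2$. It remains to check that SN is inducible. Its price $q$ satisfies

$$qh=\frac{E_1}{x_1}-\pi\ge\frac{G_2}{x_2}+\frac{\varepsilon G_2}{x_1x_2}-\pi>\frac{G_2}{x_2}=c\,T_2(SS),$$

because $\varepsilon G_2/(x_1x_2)\ge\varepsilon V_2>\pi$. Since $h\le c$, we get $q>T_2(SS)>0$. ∎

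## Appendix B. Proofs of Theorems 1 and 2

Measure rents and revenues in units of $V_1$. Put $z=(1-\rho)/2$ and $\mu=2\varepsilon/(1+2\varepsilon)$. By Lemmas 3 and 4, only two kinds of state matter:

- $SN(r)$, with rents $(r,0)$;
- $SS(s)$, with rents $(z+s,s)$.

Let $\Phi=(1+2\varepsilon)(\rho_{SN}-\rho)$ and $\Psi=(1-\delta)(\rho_{SS}-\rho)$. Lemma 2 gives the following table. By Lemma 4, the sign of the second column decides the response.

| Rival's state | $2(E_1-G_2)$ | New $r$ if SN | New $s$ if SS |
|---|---|---|---|
| $SN(r)$ | $\Phi+2\delta(d-r)$ | $d+2\delta(r-d)$ | $\max(0,\mu r-z)$ |
| $SS(s)$ | $\Psi-2(\delta-2\varepsilon)s$ | $d+\kappa_0(z+s-d)$ | $2\varepsilon s$ |

Expanding the definitions gives

$$\Psi=(1-2\varepsilon)\Phi+2\delta(d-z)-4\varepsilon^2\rho.\tag{6}$$

Suppose $SS(0)$ is followed by $j\ge1$ SN moves. The last of them has $r=d+\kappa_{j-1}(z-d)$. Against it, $2(E_1-G_2)$ equals

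$$D_j=\Phi+\kappa_j(d-z).$$

This is a strictly decreasing affine function of $\rho$, with root $\rho_j$.

**Claim 1.** *If $z+s\le\mu/2$, the unique best response to $SS(s)$ is SS, and the same holds at all later moves.*

Indeed, by (3) and (4),

$$E_1-G_2\le-\varepsilon+\frac\eta2+(1-\delta)(z+s)\le\frac\eta2-\frac{\varepsilon(\delta+2\varepsilon)}{1+2\varepsilon}<\frac\eta2-2\varepsilon^2<0.$$

The move does not increase $s$, so the hypothesis persists.

Regularity gives $r\le1/2$. Hence every move from SN to SS ends either at $SS(0)$ or at a state covered by Claim 1. If it ends at $s>0$, then $z<\mu/2$. Claim 1 then also applies to $SS(0)$, and gives $\Psi<0$.

**Claim 2.** *If $\Phi\ge0$ and $\Psi\ge0$, then $D_j>0$ for all $j$.*

This is clear if $d>z$. Otherwise, (6) gives

$$D_j\ge\Phi+\kappa_0(d-z)=\frac{\Psi+4\varepsilon^2\rho}{1-2\varepsilon}>0.$$

**Proof of Theorem 1, part 1.** By the table, SN on both ISPs forces $r=d$ on both. This is an equilibrium exactly when $\Phi\ge0$. Likewise, SS on both forces $s=0$, and this is an equilibrium exactly when $\Psi\le0$. These rents correspond to the stated prices.

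In an equilibrium with one state of each kind, Claim 1 forces the SS state to be $SS(0)$. The two best response conditions are then $\Psi\ge0$ and $D_1\le0$. Conversely, these conditions give an equilibrium, because $\Psi\ge0$ ensures that the return move ends at $s=0$.

**Parts 2 and 3.** An orbit that is eventually always SN has $r\to d$, so $\Phi\ge0$. One that is eventually always SS has $s\to0$, so $\Psi\le0$. In both cases it converges to a symmetric equilibrium.

Any other orbit moves from SN to SS infinitely often. By Claim 1, each such move ends at $SS(0)$. Leaving this state requires $\Psi>0$, and returning requires $D_j\le0$ for some $j$. Claim 2 then gives $\Phi<0$. So such orbits occur only if $\rho_{SN}<\rho<\rho_{SS}$. In that interval they are the only orbits, and they repeat the cycle stated in part 3.

Finally, if $\rho_{SN}<\rho_{SS}$, then (6) shows that $d>z$ at $\rho=\rho_{SN}$, and hence at every larger $\rho$. Since $\kappa_j$ decreases strictly to $0$, the roots $\rho_j$ decrease strictly to $\rho_{SN}$. ∎

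**Proof of Theorem 2.** By (6), $\rho_{SN}<\rho_{SS}$ holds exactly when $(\delta-4\varepsilon^2)\rho_{SN}>\delta(1-2d)$. At $\eta=0$, this is (5). The last paragraph of the previous proof then shows that $\rho_j^\infty$ decreases strictly to $\rho_{SN}^\infty$. Also,

$$\rho_{SN}^\infty>0,\qquad \rho_{SS}^\infty\le\frac{1-2\varepsilon-\delta}{1-\delta}<1.$$

So $I$ is a nonempty subinterval of $(0,1)$.

Fix $\rho\in I$. For large $a_1$, condition (4) holds and $\rho_{SN}<\rho<\min(\rho_1,\rho_{SS})$. Theorem 1 then excludes all three equilibria. For large $m$, the interval $(\rho_m^\infty,\rho_{m-1}^\infty)$ lies in $I$, and any $\rho$ in it gives a cycle of length $m+1$ for large $a_1$.

If $d=1/2$, then (5) follows from $\delta\ge\varepsilon$ and $\varepsilon<1/4$. If $d>0$, divide (5) by $\delta$ and let $t\to\infty$. Since $\varepsilon^2/\delta\le\varepsilon\to0$, the inequality becomes $1-d>1-2d$, which holds. ∎

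## Appendix C. Proof of Theorem 3

The next lemma is a known fact about contracted rotations [9], [10].

**Lemma 5.** *Let $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Put $g_0(y)=\alpha y$ and $g_1(y)=1-\gamma(1-y)$. For every irrational $\omega\in(0,1)$ there is $\vartheta\in(0,1)$ with the following property. If $f=g_1$ on $[0,\vartheta)$ and $f=g_0$ on $[\vartheta,\infty)$, then every orbit of $f$ uses $g_1$ with limiting frequency $\omega$.*

*Proof.* For $v\in[0,1)$, put $e_j=\lfloor v+j\omega\rfloor-\lfloor v+(j-1)\omega\rfloor$ and

$$Y(v)=\lim_k g_{e_1}\circ\dots\circ g_{e_k}(0).$$

As $\omega$ is irrational, the sequence $(e_j)$ is strictly increasing in $v$ in lexicographic order. Since $g_0([0,1])$ lies strictly to the left of $g_1([0,1])$, the function $Y$ is strictly increasing.

Replacing $v$ by $v-\omega \bmod 1$ puts one new symbol at the front of $(e_j)$. This symbol is $1$ exactly when $v<\omega$. So with $\vartheta=Y(\omega)$, we have $f(Y(v))=Y(v-\omega\bmod1)$. By equidistribution, these orbits use $g_1$ with frequency $\omega$.

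Every orbit enters $[0,1)$ and stays there. Define $F=g_1$ on $[0,\vartheta)$ and $F=g_0+1$ on $[\vartheta,1)$, and extend by $F(y+1)=F(y)+1$. The map $F$ is increasing, and $\lfloor F^k(y)\rfloor$ counts the uses of $g_0$. Thus these counts differ by at most one between any two starting points in $[0,1)$. ∎

**Choice of parameters.** In the given market, $\ell=4$, $h=26$, $n=15$ and $d=1/2$. Also $u^{SS}-u^{NN}=30p$, and

$$u^{SS}-u^{SN}=4p+e^{-4}+e^{-26}-2e^{-15}\in(4p,5p).$$

Put $\xi=1/2-\delta-\varepsilon$. As $t\downarrow30p$, we have $\xi\downarrow0$, and $\varepsilon$ tends to a limit in $(1/15,1/12)$.

Measure rents and revenues in units of $p$, so that $\pi=4$. Write $V=V_1=V_2$ and $G=\min(G_1,G_2)$. Define

$$\gamma=\frac{\varepsilon\delta}{1/4-\varepsilon^2},\qquad R=\frac{\xi\varepsilon}{2(1/4-\varepsilon^2)(1-\gamma)}.$$

For small $\xi$ we have $\gamma<2\varepsilon<1/6$. Take $\vartheta$ from Lemma 5 with $\alpha=2\varepsilon$ and $\omega=\varphi/(1-\varphi)$. Choose the revenue rate so that

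$$V=\frac{2-4\varepsilon}{\varepsilon+\xi/2+(\delta-2\varepsilon)\vartheta R}.\tag{7}$$

At $\xi=0$, this gives $V=4\delta/\varepsilon>20$, with $5/12<\delta<13/30$. The convergence is uniform in $\vartheta$. We check the next two cases at $\xi=0$. The inequalities are strict on a compact set of states, so they persist for small $\xi$.

**Against NN.** Here $G=(1-\varepsilon)V$. This exceeds both the NN revenue $15$ and $E_i=(1-\varepsilon)(V/2+4)$. The response is SS.

**Against a lone sponsor with rent $r\in[0,V/2]$.** Here $G=(1/2+\varepsilon)V-2\varepsilon r>10$, while NN earns $30\varepsilon<3$.

- Signing the same CP alone earns less than $G$, by $6\delta-2+(\delta-2\varepsilon)r>1/2$.
- Signing the other CP alone earns $G-(6\delta-2-2\varepsilon r)$, and gives that CP the rent $4\delta<2$.

For $r\le2$, we have $6\delta-2-2\varepsilon r>1/6$, so the response is SS. For any $r$, the dynamics therefore reach SS within two moves.

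**Against SS with common rent $r$.** Now take $\xi>0$ small. NN earns $30\xi<G$. By (7),

$$E_i-G=2-4\varepsilon-(\varepsilon+\xi/2)V-(\delta-2\varepsilon)r=(\delta-2\varepsilon)(\vartheta RV-r).$$

Put $y=r/(RV)$. If $y\ge\vartheta$, the move is SS, and $y$ becomes $2\varepsilon y$.

If $y<\vartheta$, a lone sponsor is more profitable. Its rent is

$$r'=\frac{\xi V/2+\delta r}{1/2-\varepsilon}=O(\xi).$$

This configuration is inducible, since its price $(V-r')/26$ exceeds $V/30\ge T_i(SS)$. The next move is SS, with rent $\varepsilon r'/(1/2+\varepsilon)$. Thus $y$ becomes $1-\gamma(1-y)$.

So successive SS states follow the map of Lemma 5. A use of $g_0$ takes one move. A use of $g_1$ takes two moves, one of which has a lone sponsor. The fraction of moves with a lone sponsor therefore tends to $\omega/(1+\omega)=\varphi$.

An equilibrium is regular by Lemma 3, so by the cases above it contains an SS state. If the other state is SS, then $y=0<\vartheta$. If it has a lone sponsor, then $y=g_1(y)$, so $y=1>\vartheta$. In both cases, the other state is not a best response. ∎

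## Appendix D. Proof of Theorem 4

There are positive numbers $b_i$ and $W_S$ with $\theta_i^S=b_iW_S$ for all $i\in S$. For substitutable CPs, take $b_i=1$. For $K=2$, take $b_i=\theta_i^{\{1,2\}}$, $W_{\{1,2\}}=1$ and $W_{\{i\}}=\theta_i^{\{i\}}/b_i$.

Give the state $(S,q)$ the coordinate $W_Sq$, or $0$ if $S=\emptyset$. By (2), $W_ST_i(S)$ is an affine function of the rival's coordinate, with slope $\lambda$ or $0$. All these slopes are at most some $\lambda^*<1$.

The best response is determined by the signs of finitely many affine functions. Hence, for each $m$, the states split into finitely many *$m$-cells*, each an interval or a point within one configuration. On each cell, the next $m$ configurations are constant, and the $m$-move map is affine with slope at most $(\lambda^*)^m$.

Fix $m$. Choose $\Delta>0$ so that an interval shorter than $\Delta$ contains at most one endpoint of an $m$-cell. Such an interval meets at most three $m$-cells.

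For some $k_0$, the images of the initial states after $k_0$ moves form finitely many intervals, each shorter than $\Delta$ and each with one history. During the next $m$ moves, each interval splits into at most three, and their images are again shorter than $\Delta$. So $N_{k_0+jm}=O(3^j)$, and $\limsup_k k^{-1}\log N_k\le(\log3)/m$. Since $m$ is arbitrary, the limit is zero. ∎

## Appendix E. Proof of Theorem 5

**Step 1: the market.** Let $p$ be large, $c=99$ and $t=4p$. We begin with piecewise linear utilities that vanish at $0$, and smooth them in Step 5. Their slopes are as follows:

- $\psi_1$: $p+3$ on $[0,1]$, then $3$ on $[1,3]$, then $1$;
- $\psi_2$: $p$ on $[0,2]$, then $2$;
- $\psi_3$: $4$ throughout.

Write $\mathcal P=\{1,2\}$ and $\mathcal N=\{1,2,3\}$. Solving (1) gives this table.

| $S$ | $\theta^S$ | $u^S$ |
|---|---|---|
| $\emptyset$ | $(1,\zeta,0)$ | $3$ |
| $\{1\}$ | $(99,0,0)$ | $p+105$ |
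| $\{2\}$ | $(1,98,0)$ | $2p+195$ |
| $\{3\}$ | $(0,0,99)$ | $396$ |
| $\mathcal P$ | $(3,96,0)$ | $3p+197$ |
| $\{1,3\}$ | $(1,0,98)$ | $p+395$ |
| $\{2,3\}$ | $(0,2,97)$ | $2p+388$ |
| $\mathcal N$ | $(1,2,96)$ | $3p+387$ |

The optimum is unique except in the first row, where any $\zeta\in[0,2]$ is optimal. We treat $\zeta$ as a parameter. The dynamics depend on the utilities only through this table.

Express the $a_i$ and the sponsorship prices in units of $p^2$, set $a_3=1$, and divide revenues by $c$. All limits below are as $p\to\infty$. User payments then contribute $o(1)$ to revenue, and nothing under $\mathcal P$ or $\mathcal N$. Market shares satisfy

$$x(S)\to\frac{1+v(S)-v(S')}{2},\qquad v(S)=\tfrac14\mathbf 1_{1\in S}+\tfrac12\mathbf 1_{2\in S}.$$

Let $\sigma=(u^{\mathcal N}-u^{\mathcal P})/t=95/(2p)$. Writing the rival's state after a bar, (2) gives

$$\begin{aligned}
T_3(\mathcal N\mid\mathcal N,1-s)&=1-\sigma s,\\
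T_1(\mathcal P\mid\mathcal N,1-s)&=\tfrac23a_1+B(1-s),&&B\to\tfrac1{12},\\
T_2(\mathcal N\mid\mathcal P,q)&=a_2-L(a_2-q),&&L\to24,\\
T_2(\mathcal N\mid\emptyset)&=a_2(1-B'\zeta),&&B'\to\tfrac17,\\
T_3(\mathcal N\mid\mathcal P,q)&=T_3(\mathcal N\mid\emptyset)=1.
\end{aligned}$$

The constants $B,L,B'$ depend only on $p$. Put $\Lambda=BL$, so that $\Lambda\to2$.

**Step 2: a base point.** Let $q^0=1/(1-\sigma)$. Choose $a_1,a_2,\zeta$, in this order, to solve

$$T_1(\mathcal P\mid\mathcal N,1)=q^0,\qquad T_2(\mathcal N\mid\mathcal P,q^0)=1,\qquad T_2(\mathcal N\mid\emptyset)=1.$$

Then $a_1\to11/8$, $a_2\to1$ and $\zeta\to0$. Moreover, $\zeta>0$ and $a_2-1=L(a_2-q^0)>0$.

In the three rival states considered below, all $w_i\ge0$, so $T_i\le a_i$. A configuration containing CP 2 or CP 3 thus has price at most $1+o(1)$, and $\{1\}$ has price at most $11/8+o(1)$. Against $(\mathcal N,1)$ or $(\mathcal P,q^0)$, every configuration other than $\mathcal P$ and $\mathcal N$ therefore earns at most $3/8+o(1)$.

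*Against $(\mathcal N,1)$.* For $i=1,2$, we have $T_i(\mathcal N)=a_i-\lambda(a_i-1)>1$. So CP 3 alone determines the price of $\mathcal N$, which is $1$, and $\mathcal N$ earns $1/2$. Next,

$$T_2(\mathcal P)-q^0=(a_2-q^0)-\big(\tfrac1{96}+o(1)\big)(a_2-1)=\big(\tfrac34+o(1)\big)(a_2-q^0)>0.$$

So CP 1 alone determines the price of $\mathcal P$, which is $q^0$. Since $q^0>T_3(\mathcal N)$, the configuration $\mathcal P$ is inducible. It earns $(1-\sigma)q^0/2=1/2$, and ties with $\mathcal N$.

*Against $(\mathcal P,q^0)$.* Here $T_1(\mathcal N)\to35/32$ and $T_2(\mathcal N)=T_3(\mathcal N)=1$. So $\mathcal N$ earns $1/2+o(1)$. Since $T_1(\mathcal P)\to15/16$, the configuration $\mathcal P$ earns at most $15/32+o(1)$. Thus $\mathcal N$ is strictly best.

*Against $\emptyset$.* Here $T_1(\mathcal N)\to33/28$ and $T_2(\mathcal N)=T_3(\mathcal N)=1$. So $\mathcal N$ earns $7/8+o(1)$. Up to $o(1)$, the other configurations earn at most:

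- $\frac78\cdot\frac{11}{12}$ for $\mathcal P$, since $T_1(\mathcal P)\to11/12$;
- $\frac58\cdot\frac{11}8=\frac{55}{64}$ for $\{1\}$;
- $\frac34$ for the rest.

Again $\mathcal N$ is strictly best.

Fix $p$ so large that all these strict inequalities hold, together with $\zeta<2$, $t>u^{\mathcal N}-u^\emptyset$, $(1-\sigma)B>\sigma$ and $\sigma\Lambda<1<\Lambda$.

**Step 3: the return map.** For small $\tau>0$, put $\beta=\sigma\tau/2$. Choose $a_1,a_2,\zeta$ again, in this order, to solve

$$\begin{aligned}
(1-\sigma)\,T_1(\mathcal P\mid\mathcal N,1-\tau)&=1-\sigma\tau,\\
T_2\big(\mathcal N\mid\mathcal P,\ T_1(\mathcal P\mid\mathcal N,1-\beta)\big)&=1-\beta,\\
T_2(\mathcal N\mid\emptyset)&=1-\sigma\tau.
\end{aligned}$$

Each equation is linear in its unknown, with nonzero coefficient. The solution tends to the base point as $\tau\to0$. Fix $\tau$ so small that the strict inequalities of Step 2 hold against $\emptyset$, against $(\mathcal N,1-s)$ for all $s$ in

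$$J_0=[\tfrac34\sigma\tau,\ \Lambda\tau],$$

and against the corresponding $\mathcal P$ responses. Let $J=1-J_0$.

The first move from $\emptyset$ is $(\mathcal N,1-\sigma\tau)$, whose price is in the interior of $J$. Against $(\mathcal N,1-s)$, the revenue of $\mathcal P$ minus that of $\mathcal N$ is

$$\tfrac12\big((1-\sigma)B-\sigma\big)(\tau-s).$$

If $s\ge\tau$, the move is $\mathcal N$ at price $1-\sigma s$. If $s<\tau$, the move is $\mathcal P$. The following move is then $\mathcal N$, with $T_2=1-\beta-\Lambda(s-\beta)$. Since $s>\beta$, this is strictly below $T_3=1$, so it is the price. Successive $\mathcal N$ states therefore follow

$$f(s)=\begin{cases}\beta+\Lambda(s-\beta),&s<\tau\quad\text{(two moves)},\\ \sigma s,&s\ge\tau\quad\text{(one move)}.\end{cases}\tag{8}$$

The closure of $f(J_0)$ lies in the interior of $J_0$. This proves property 1.

**Step 4: expansion.** In the coordinate $\log s$, the second branch of (8) is a translation. The first branch has derivative

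$$\frac{\Lambda s}{\Lambda s-(\Lambda-1)\beta}\ \ge\ \frac{\Lambda\tau}{\Lambda\tau-(\Lambda-1)\beta}=:M>1.$$

Since $\sigma\Lambda<1$, the second branch is never used twice in a row. So $k$ moves contain at least $\lfloor k/3\rfloor$ complete uses of the first branch.

Suppose that $s,s'\in J_0$ produce the same first $k$ configurations. They use the same branches, so their distance in $\log s$ is multiplied by at least $M^{\lfloor k/3\rfloor}$. Both orbits stay in $J_0$, where this distance is bounded. Hence $|s-s'|\le Ce^{-\chi k}$ with $\chi=(\log M)/3$, which is property 2.

The sets of prices sharing their first $k$ configurations cover $J$. So $N_k\ge|J|e^{\chi k}/C$ for $Q\ge\max J$. Different prices in $J$ give different infinite sequences, and only countably many sequences are eventually periodic.

**Step 5: robustness and smoothing.** Every comparison in Step 3 is strict on a compact set, with one exception: the choice between $\mathcal P$ and $\mathcal N$ against $(\mathcal N,1-s)$. That choice compares two affine functions with different slopes.

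Now perturb the table, $p$, $t$ and the $a_i$ slightly. Measure $s$ from the fixed point of the perturbed $\mathcal N\to\mathcal N$ branch. The return map again has the form (8), with nearby values of $\sigma,\Lambda,\beta,\tau$. The following facts persist: $0<\beta<\min J_0$, $\sigma\Lambda<1<\Lambda$, the invariance of $J_0$, and the position of the first move. So Step 4 still applies.

Finally, approximate the slopes in Step 1, boundedly and almost everywhere, by continuous, positive, strictly decreasing functions, keeping $\psi_2'(\zeta)=p$. The resulting utilities belong to the model and converge uniformly on $[0,c]$. For $S\ne\emptyset$, the solutions of (1) converge to those in the table, because the limiting optimum is unique. For $S=\emptyset$, capacity is slack, so the solution converges to $(1,\zeta,0)$. A sufficiently close approximation is the required market.

For strictly concave utilities, the solution and value of (1) depend continuously on $p$ and on the $\psi_i$ in the uniform norm. The same perturbation argument therefore gives the last assertion of the theorem. ∎
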